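\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\vep}{\varepsilon}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vx}[1]{\mathsf{#1}}

\begin{document}

\title[The Digital Annealer versus simulated annealing]{Exponential separations between the Digital Annealer's Algorithm and simulated annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Digital Annealer's Algorithm (DA) replaces the single trial of simulated annealing (SA) by parallel trials of all $N$ variables. This raises the probability of a flip by a factor of at most $N$, and the two algorithms are known to share their convergence criterion and their optimal convergence exponent. We prove that their running times can nevertheless differ by a factor $e^{cN}$, in either direction. On an explicit family of quadratic Hamiltonians, the DA with a linear cooling schedule finds a ground state in $O(N\log N)$ steps, while SA needs $e^{cN}$ steps under every schedule, even one that reheats and adapts to the observed energies. The same lower bound holds for parallel tempering. On a second family, SA succeeds in $O(N^2\log N)$ steps and the DA needs $e^{cN}$ steps under every cooling schedule.
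\end{abstract}

\maketitle

\section{Introduction}

A great variety of combinatorial optimization problems can be written as the search for a ground state of an Ising Hamiltonian or, equivalently, as Quadratic Unconstrained Binary Optimization (QUBO) problems \cite{Lucas}. The reference method for this search is simulated annealing (SA), due to Kirkpatrick et al.\ \cite{KGV} and \v{C}ern\'y \cite{Cerny}, which runs the Metropolis dynamics while the temperature is lowered. For a fixed Hamiltonian its long-time behavior is well understood. Hajek \cite{Hajek} determined which cooling schedules lead to the ground states, and Catoni \cite{Catoni} found the best exponent with which the probability of failure can decay in the running time.

Fujitsu's first-generation Digital Annealer \cite{Aramon} modifies SA by testing all $N$ variables at once and flipping one of those that pass the test, chosen uniformly at random. It also has an escape mechanism, the dynamic offset, which acts when no variable passes. Aramon et al.\ \cite{Aramon} observed that parallel trials increase the acceptance probability by a factor of $N$ at best, and they measured a speedup of about two orders of magnitude on fully connected spin glasses. This leaves a basic question. Is the Digital Annealer's Algorithm (DA) only an accelerated implementation of SA, or can one of the two solve problems that are out of reach for the other?

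The rigorous results obtained so far do not distinguish their performance. Fukushima-Kimura, Kawamoto, Noda and Sakai \cite{FKNS} showed that the stationary distribution of the DA is in general not the Gibbs distribution, but that the DA converges to the ground states under exactly Hajek's condition. They left open the problem of proving that either algorithm outperforms the other. Recently, Fukushima-Kimura and Sakai \cite{FS} described the stationary distribution and its zero-temperature limit, and proved that the DA also has the same virtual energy and the same optimal finite-horizon exponent as SA. These results concern a fixed Hamiltonian, and do not compare the growth of the two running times with $N$.

Lower bounds for SA as a function of the problem size go back to Sasaki and Hajek \cite{SH}, and Wegener \cite{Wegener} separated SA from the Metropolis algorithm at a fixed temperature. Chen et al.\ \cite{CMRW} proved stretched exponential lower bounds for independent set problems, some of which hold for all adaptive schedules. The closest precedent for the mechanism used below is due to Rosenthal et al.\ \cite[Example 2]{Rosenthal}. They considered a related rule, in which all trials share one random number, and showed that on a sawtooth distribution on a path it drifts away from the mode and takes exponentially long to find it. The idea that uniform selection among accepted moves can create a drift is theirs. Their example concerns a different chain at one fixed temperature, and exhibits a slowdown only.

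In this paper, we answer the question above. We construct QUBO instances that the DA solves in $O(N\log N)$ steps, and on which SA needs $e^{cN}$ steps however its temperature is steered on the basis of the observed energies. Two changes of sign give instances that SA solves in polynomial time, and on which the DA needs $e^{cN}$ steps under every cooling schedule. Both results hold with or without the dynamic offset. We also show that each step of the DA is a mixture of Metropolis moves at lower temperatures. Hence no argument that applies to all adaptive schedules can prove the first separation, and our proof rests instead on a symmetry that is visible in the energy process of SA but is broken by the DA.

\section{Digital Annealer's Algorithm and simulated annealing}\label{sec:alg}

Let $V$ be a set of $N$ variables and let $\Omega=\{0,1\}^V$. A Hamiltonian is a polynomial $H:\Omega\to\mathbb{R}$ of degree at most two, which becomes an Ising Hamiltonian, up to a constant, in the spins $2\sigma_x-1$. Its minimizers are the ground states. We write $\sg^x$ for the configuration $\sg$ with the variable $x$ flipped, and call $E_x=H(\sg^x)-H(\sg)$ the \emph{cost} of this flip. The flip is \emph{uphill} if $E_x>0$ and \emph{free} otherwise. At inverse temperature $\beta\in[0,\infty)$, let
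\[
q_x=\exp(-\beta E_x^+),\qquad E_x^+=\max\{E_x,0\}.
\]

In one step of SA, we choose $x\in V$ and $U\in[0,1]$ uniformly and independently, and flip $x$ if $U\le q_x$. In one step of the DA, each $x$ is declared eligible with probability $q_x$, independently, and a uniformly chosen eligible variable is flipped, if there is one. If $\xi_y$ denotes the indicator that $y$ is eligible, then
\begin{equation}\label{eq:DA}
P^{\rm DA}_\beta(\sg,\sg^x)=q_xR_x,\qquad R_x=\EE\Big[\Big(1+\sum_{y\ne x}\xi_y\Big)^{-1}\Big].
\end{equation}
For either algorithm, $\beta_k$ is the inverse temperature of step $k$, $X_k$ is the configuration after this step, and $\tau$ is the first $k$ for which $X_k$ is a ground state.

\begin{definition}
A \emph{cooling schedule} is a deterministic nondecreasing sequence $(\beta_k)_{k\ge1}$. A schedule is \emph{energy-adaptive} if each $\beta_k$ is a measurable function of $H(X_0),\dots,H(X_{k-1})$ and of an auxiliary random element, which is independent of $X_0$ and of the random numbers used in the updates. Both kinds of schedule may depend on $H$ in an arbitrary way.
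\end{definition}

Energy-adaptive schedules need not be monotone, and they include all deterministic sequences. The \emph{critical depth} $\gamma^*$ is the smallest $\gamma\ge0$ such that every $\sg$ is joined to a ground state by a path of flips on which $H\le H(\sg)+\gamma$. For a cooling schedule with $\beta_k\to\infty$, the condition $\sum_ke^{-\beta_k\gamma^*}=\infty$ characterizes convergence to the ground states both for SA \cite{Hajek} and for the DA \cite{FKNS}.

In Section \ref{sec:ham} we define, for all large $N$ in an arithmetic progression, two Hamiltonians $H^+$ and $H^-$ with integer coefficients of size $O(N^2)$. Both have $\gamma^*=1$, and in both every configuration has a free flip. The dynamic offset of \cite{Aramon} is raised only after a step without eligible variables, so on these Hamiltonians it is never raised. Our main results are the following, where $c,C>0$ are absolute constants.

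\begin{theorem}\label{thm:plus}
Let $H=H^+$.
\begin{enumerate}[label=(\alph*)]
\item From every initial configuration, the DA with $\beta_k=k/(CN)$ satisfies $\tau\le 2CN\log N$ with probability at least $1-N^{-1/2}$.
\item From a uniformly random initial configuration, SA with any energy-adaptive schedule satisfies
\begin{equation}\label{eq:slow}
\PP\big(H(X_k)\ge\min H+cN\text{ for all }k\le e^{cN}\big)\ge1-e^{-cN}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:minus}
Let $H=H^-$.
\begin{enumerate}[label=(\alph*)]
\item From every initial configuration, SA with $\beta_k=k/(CN^2)$ satisfies $\tau\le 2CN^2\log N$ with probability at least $1-N^{-1/2}$.
\item From a uniformly random initial configuration, the DA with any cooling schedule satisfies \eqref{eq:slow}.
\end{enumerate}
\end{theorem}

The separations are as large as possible up to the value of $c$, since at $\beta=0$ both algorithms reduce to the simple random walk on $\Omega$, whose mean hitting times are $O(2^N)$. Theorem \ref{thm:plus}(b) covers simulated tempering \cite{MP}. It also covers parallel tempering \cite{HN} with up to $e^{cN/2}$ replicas started independently and uniformly. Indeed, if we exchange temperatures rather than configurations, then the temperature of a given replica is a function of its own past energies and of the remaining randomness, and we can take a union bound over the replicas.

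The linear schedules play no special role (see Proposition \ref{prop:fast}). In particular, the separations occur for logarithmic schedules under which both algorithms converge on both Hamiltonians.

\begin{cor}\label{cor:log}
Let $\beta_k=\gamma^{-1}\log k$ with $\gamma>\gamma^*=1$, and let $X_0$ be uniform. There is $A=A(\gamma)$ such that, with probability tending to one, $\tau\le N^A$ for the DA on $H^+$ and for SA on $H^-$, while $\tau>e^{cN}$ for SA on $H^+$ and for the DA on $H^-$.
\end{cor}

We close this section with two facts about the DA. The first one allows us to treat both algorithms together.

\begin{lemma}\label{lem:trial}
Suppose that $\sg$ has $d\ge1$ free flips. Then a step of the DA can be generated by repeating the following \emph{trial} until it succeeds: choose $x\in V$ uniformly and flip it with probability $a_x$. Here $a_x=1$ for free flips, and $q_x/2\le a_x\le q_x$ for all flips. If the sum $Q$ of $q_y$ over the uphill flips is less than $1$, then every uphill flip satisfies
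\begin{equation}\label{eq:ratio}
(1-Q)\,\frac{d}{d+1}\le\frac{a_x}{q_x}\le\frac1{1-Q}\,\frac{d}{d+1}.
\end{equation}
\end{lemma}

\begin{proof}
All free flips have the same value $R_*$ of $R_x$. Let $a_x=q_xR_x/R_*$, which is proportional to \eqref{eq:DA}. If $x$ is uphill, $y$ is free, and $Z$ counts the eligible variables other than $x$ and $y$, then $R_x=\EE[1/(Z+2)]$ and $R_*=\EE[1/(Z+1+\xi_x)]$. Hence $R_x\le R_*\le2R_x$. No uphill flip is eligible with probability at least $1-Q$, so both $(d+1)R_x$ and $dR_*$ lie in $[1-Q,1]$.
\end{proof}

\begin{prop}\label{prop:mix}
For all $\sg$ and $\beta$, there are numbers $w_l\ge0$ such that
\[
P^{\rm DA}_\beta(\sg,\sg^x)=\sum_{l\ge1}w_l\,e^{-l\beta E_x^+}\qquad\text{for every }x\in V.
\]
\end{prop}

\begin{proof}
Since $1/(1+Z)=\int_0^1(1-s)^Zds$, we have $R_x=\int_0^1(1-sq_x)^{-1}\prod_{y\in V}(1-sq_y)\,ds$. Expanding the geometric series gives the claim with $w_l=\int_0^1s^{l-1}\prod_{y}(1-sq_y)\,ds$.
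\end{proof}

Suppose that after every flip we draw $l$ with probability $w_l\sum_xq_x^l$, and run SA at inverse temperature $l\beta$ until the next flip. On $H^+$ this reproduces the flips of the DA, with at most $N$ steps per flip on average. Therefore Theorem \ref{thm:plus}(b) is false for schedules that may depend on the configurations themselves.

\section{The Hamiltonians}\label{sec:ham}

Let $W\ge11$ be a large absolute integer constant, subject to the requirements of Sections \ref{sec:SA} and \ref{sec:cool}, and let $n$ be large in terms of $W$. Put $m=70n$. The variables are divided into \emph{cells} of two kinds, namely $m$ \emph{ratchets} with ten variables each and $Wm$ \emph{fuses} with three variables each. There is one further variable $z$, the \emph{trigger}. Thus $N=10m+3Wm+1$ and $3Wm\le N\le4Wm$.

Each cell stores a vertex of a tree. The tree of a ratchet is shown on the left and that of a fuse on the right.
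\[
\begin{array}{ccccccccc}
\vx a&-&\vx u&-&\vx w&-&\vx v&-&\vx b\\
&&|&&&&&&\\
\vx a'&-&\vx u'&-&\vx w'&-&\vx v'&-&\vx b'
\end{array}
\qquad\qquad\qquad
\begin{array}{ccccc}\vx d&-&\vx e&-&\vx o\end{array}
\]
The vertices $\vx a,\vx a',\vx b,\vx b',\vx d$ have \emph{level} $0$, the vertices $\vx u,\vx u',\vx v,\vx v',\vx e$ have level $1$, and $\vx w,\vx w',\vx o$ have level $2$.

We use the tree version of the domain-wall encoding \cite{Chancellor}. Root the trees at $\vx u$ and $\vx d$, and number the other vertices $1,\dots,s$ so that parents precede children. A cell has one variable $y_p$ for each of these vertices, and a variable $t$ called its \emph{token}. A vertex is encoded by setting $y_p=1$ exactly for those $p$ on the path from the root to it. The Hamming distance between two code words is the distance in the tree. With the convention $y_{\rm root}=1$, the code words are the zeros of
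\[
\Pi_0=\sum_{p=1}^s2^{s-p}\,y_p\Big(1-y_{{\rm parent}(p)}+\sum_{p'<p,\ p'\text{ sibling of }p}y_{p'}\Big).
\]
For a ratchet, we define
\[
g=1-y_{\vx a}-y_{\vx a'}-y_{\vx b}-y_{\vx b'},\quad
h=y_{\vx w}+y_{\vx w'}-y_{\vx v}-y_{\vx v'},\quad
f=\pm(y_{\vx w}+y_{\vx w'}+y_{\vx v}+y_{\vx v'}-1),
\]
where the sign is that of $H^\pm$. For a fuse, we define
\[
g=y_{\vx e}-y_{\vx o},\qquad h=1+(2t-1)y_{\vx o},\qquad f=y_{\vx o}-1.
\]
On code words, $g$ is $0$ at the leaves and $1$ elsewhere. For a ratchet, $h$ indicates level $2$, and $f$ vanishes at level $2$. In $H^+$ we have $f=-1$ on the left side of the ratchet and $f=1$ on the right side, and in $H^-$ the sides are exchanged.

Let $\Pi=4\Pi_0+(1-t)g$. Since $g\ge-3$, this is a nonnegative integer. It vanishes exactly when $y$ encodes a vertex and, in case $t=0$, this vertex is a leaf. We then call the cell \emph{legal}. Indexing the cells by $i$, let
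\[
D=\sum_it_i,\qquad F=\sum_if_i,\qquad\theta=\pm5n,
\]
and define
\begin{equation}\label{eq:H}
H^\pm=N^2\sum_i\Pi_i+n\binom D2+\sum_ih_i+z(\theta-F).
\end{equation}

A cell is \emph{at rest} if it is legal and $t=0$, and \emph{active} otherwise. A fuse at rest is \emph{blown} if it is at $\vx d$ and \emph{intact} if it is at $\vx o$. We write $B$ for the number of blown fuses. The \emph{pool} consists of the ratchets at rest and the blown fuses. A pool cell is \emph{positive} or \emph{negative} according to whether $f=1$ or $f=-1$.

\begin{lemma}\label{lem:cost}
The costs of the flips are as follows.
\begin{enumerate}[label=(\roman*)]
\item A flip that makes a legal cell illegal costs at least $nN$. Every illegal cell has a flip that lowers its value of $\Pi$, and every such flip is free.
\item The only flip that keeps a cell at rest legal is its \emph{activation}, that is, switching on its token. This costs $nD$ for a pool cell and $nD+2$ for an intact fuse. The reverse flips are free.
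\item The other flips between legal states move an active cell along an edge of its tree. All of them are free, except possibly the \emph{climb} from level $1$ to level $2$. If $z=0$, a climb costs $1$. If $z=1$, it costs $0$ from a vertex with $f=-1$ and $2$ from a vertex with $f=1$.
\item Switching on the trigger costs $\theta-F$.
\end{enumerate}
\end{lemma}

\begin{proof}
A flip in a cell changes the sum of the last three terms of \eqref{eq:H} by at most $nN+3$, and $N^2\ge2nN+3$. If $\Pi_0>0$, choose $p$ whose term in $\Pi_0$ is nonzero and set $y_p=0$. This removes at least $2^{s-p}$ and adds at most $\sum_{p'>p}2^{s-p'}<2^{s-p}$. As $g$ changes by at most $1$, it lowers $\Pi$. If $\Pi_0=0<\Pi$, switching on the token lowers $\Pi$. This proves (i), and the rest can be read off from \eqref{eq:H}.
\end{proof}

For each active state of a cell we fix a \emph{preferred flip}, which is free whatever the other variables are. A legal active cell moves down one level, or switches off its token if it is at level $0$. An illegal ratchet makes a flip that lowers $\Pi$. For the illegal states $(y_{\vx e},y_{\vx o},t)$ of a fuse we take $100\to000$, $010\to000$ and $011\to001$. Successive preferred flips bring any active cell to the pool in at most $r_0$ steps, where $r_0$ is an absolute constant. They blow any active fuse in at most three steps.

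\begin{prop}\label{prop:land}
For $H=H^\pm$, every configuration has a free flip, and $\gamma^*=1$. Moreover, $H\ge0$ whenever $F\le\theta$, while $\min H=\theta-m\le-65n$. The minimum is attained when $z=1$, all cells are at rest and no pool cell is negative.
\end{prop}

\begin{proof}
If some cell is active, its preferred flip is free, and otherwise the activation of a ratchet is free. Every cell satisfies $N^2\Pi+h\ge0$, which gives $H\ge0$ if $z=0$ or $F\le\theta$. Furthermore, $N^2\Pi+h-f$ is at least $-1$ for a ratchet and at least $0$ for a fuse, with equality for positive ratchets at rest and for intact fuses. This identifies the minimum.

Starting from any $\sg$, bring all cells to rest by preferred flips. Then move the negative pool cells, one at a time, to the opposite end of their path, and finally switch on the trigger if it is off. The energy never exceeds $H(\sg)+1$, so $\gamma^*\le1$. If all cells are at rest, $z=0$, $B=0$ and $F=-m$, then $H=0$, and neither $F$ nor $z$ can change along a path on which $H\le0$. Since $H$ takes integer values, $\gamma^*=1$.
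\end{proof}

Let us describe informally how the construction works. At low temperature only one cell is active at a time, and almost all fuses become intact. Under SA, a ratchet crosses its barrier at the same rate in both directions, so $F$ settles near $0$. There are two free flips at $\vx u$ and $\vx u'$, but only one at $\vx v$ and $\vx v'$. By \eqref{eq:ratio}, the DA multiplies the two crossing rates by $2/3$ and $1/2$, respectively. It therefore puts a fraction $4/7$ of the ratchets on the right side, and $F$ settles near $\pm m/7=\pm10n$. The threshold $\theta$ lies between the two values, so only one of the algorithms fires the trigger, after which the way to a ground state is free. The fuses rule out shortcuts: a temperature high enough to disturb this picture blows many fuses, and this lowers $F$.

\section{Preliminary estimates}\label{sec:prelim}

From now on we run the DA by means of the trials of Lemma \ref{lem:trial}. For SA, a trial is a step. In both cases the proposed variables are independent and uniform, free flips are always accepted, and the inverse temperature of a trial is determined before the trial is made. Time is measured in trials unless stated otherwise.

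We say that a statement holds \emph{with overwhelming probability} (w.o.p.) if, for some $c>0$ independent of $n$ and of the schedule, it holds throughout the first $e^{cn}$ trials with probability at least $1-e^{-cn}$. Finitely many such statements can be combined by decreasing $c$. Every trial succeeds with probability at least $1/N$, so w.o.p.\ every step of the DA uses at most $nN$ trials. It is therefore immaterial whether the horizon $e^{cn}$ is counted in trials or in steps.

Our main tool is a standard exponential supermartingale bound. We call an adapted sequence $(\zeta_l)$ \emph{dissipative} if there are constants $b>0$ and $\delta\in(0,1]$, independent of $n$, such that
\[
|\zeta_l|\le b\qquad\text{and}\qquad\EE[\zeta_l\mid\mathcal F_{l-1}]\le-\delta\,\EE[\zeta_l^+\mid\mathcal F_{l-1}].
\]
For example, this holds if $\zeta_l=\zeta_l'-\zeta_l''$, where $\zeta_l'$ and $\zeta_l''$ are bounded and nonnegative and the conditional mean of $\zeta_l'$ is at most half of that of $\zeta_l''$. When a sequence is only specified on a predictable set of indices, we set it equal to zero elsewhere.

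\begin{lemma}\label{lem:diss}
If $(\zeta_l)$ is dissipative and $\vep>0$ is fixed, then w.o.p.\ all sums of consecutive terms are at most $\vep n$.
\end{lemma}

\begin{proof}
Conditionally on the past, $\EE|\zeta_l|=2\EE\zeta_l^+-\EE\zeta_l\le-(3/\delta)\EE\zeta_l$. With $s=\delta/(3b)$, this gives $\EE e^{s\zeta_l}\le1+s\EE\zeta_l+s^2b\,\EE|\zeta_l|\le1$. By the maximal inequality for nonnegative supermartingales, the sums starting from a given index ever exceed $\vep n$ with probability at most $e^{-s\vep n}$. Now take a union bound over the starting index.
\end{proof}

For an active cell that is $r$ preferred flips away from the pool, let $\psi=40^{-r}$, so that $\psi\ge\psi_0:=40^{-r_0}$. Let $\psi=1$ for pool cells and $\psi=0$ for intact fuses. A cell has at most ten variables, so the change $\Delta\psi$ of an active cell in one trial satisfies, conditionally on the past,
\begin{equation}\label{eq:psi}
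\EE[(\Delta\psi)^+]\ge39\,\psi/N,\qquad\EE[(\Delta\psi)^-]\le10\,\psi/N.
\end{equation}

\begin{lemma}\label{lem:fuse}
Let $0<\vep\le1/20$, let $W$ be large in terms of $\vep$, and put $L=\lfloor\vep Wm\rfloor$. For either algorithm, with a uniform initial configuration and any schedule, the following holds w.o.p. Initially $B\ge Wm/9$. Moreover, $B\ge5m$ at all times $j\le L$, and also at every time $j>L$ such that at least $\vep Wm$ fuses were not intact at time $j-L$.
\end{lemma}

\begin{proof}
Initially the fuses are blown independently with probability $1/8$. This gives the first claim, and also $B\ge Wm/9-L\ge5m$ up to time $L$. Now condition on the history up to time $j-L$, and consider a fuse that is not intact and is $r\le3$ preferred flips away from being blown. Call it lucky if, among the next $L$ proposals, those addressed to it are exactly these $r$ flips in the right order. A lucky fuse is blown at time $j$. As $\vep/5\le L/N\le\vep/3$, the probability of being lucky is
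\[
\binom LrN^{-r}(1-3/N)^{L-r}\ge c_0\vep^3
\]
with $c_0$ absolute. The number of lucky fuses thus has mean at least $c_0\vep^4Wm\ge10m$, and it changes by at most $2$ if one proposal is altered. By the bounded differences inequality \cite{McDiarmid}, it is below $5m$ with probability at most $\exp(-(5m)^2/(2L))$. A union bound over $j$ completes the proof.
\end{proof}

The same computation shows that an active cell comes to rest within the next $N$ trials with conditional probability bounded below by an absolute constant. Consequently, the time until it comes to rest, divided by $N$, has a uniformly exponential tail.

\section{Proof of Theorem \ref{thm:plus}(b)}\label{sec:SA}

In this section we consider SA on $H^+$. After conditioning on the auxiliary random element, each $\beta_j$ is a function of the earlier energies. We use a small parameter $\vep\le1/20$ and take $W$ large in terms of $\vep$. Here $C$ denotes absolute constants that depend neither on $\vep$ nor on $W$. Define
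\[
\Phi=\sum_{i\text{ in the pool}}f_i+3\cdot\#\{\text{active ratchets}\}.
\]
Then $F\le\Phi\le3m-B$. The function $\Phi$ increases by at most $4$ when a cell leaves the pool, decreases by at least $1$ when a cell enters the pool, and is otherwise unchanged. By Proposition \ref{prop:land}, it suffices to prove that $\Phi\le2n$ w.o.p.

If more than $3\vep Wm$ cells are active at time $j>L$, then at least $2\vep Wm$ of them are fuses, and at least $\vep Wm$ fuses were active at time $j-L$. Thus Lemma \ref{lem:fuse} shows that w.o.p.
\begin{equation}\label{eq:few}
\Phi(X_0)<0,\quad\text{and at most $3\vep Wm$ cells are active whenever }\Phi\ge0.
\end{equation}
We call a trial \emph{critical} if, just before it, $n\le\Phi\le2n$ and at most $3\vep Wm$ cells are active. At such a trial $B\le3m$, the pool has at most $4m$ cells, and at least $Wm/2$ fuses are intact.

The next notions are defined together, by induction on time. All conditions refer to the situation just before the trial, and we write $\alpha=e^{-n\beta_j}$ at trial $j$.

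\begin{definition}
An active cell is \emph{stray} unless it is under a regular visit. The system is \emph{quiet} if $z=0$ and at most $n/6$ ratchets are stray. A \emph{regular visit} begins when a critical trial activates a pool cell while $D=0$ and the system is quiet. It ends at the first later trial that brings this cell to rest or is an accident. A trial is an \emph{accident} if one of the following holds, whether or not the flip is accepted.
\begin{enumerate}[label=(A\arabic*)]
\item $U\le\alpha^{\max\{D,1\}}$, and the proposed variable belongs to a pool cell or to the cell under a regular visit.
\item $U\le\alpha^2$, and the proposed variable is $z$.
\item $D=1$, the system is not quiet, and the proposed variable is the token that is on.
\end{enumerate}
\end{definition}

By Lemma \ref{lem:cost} and induction, the following is true during a regular visit, up to its last trial. The visited cell is legal and its token is on, no other cell leaves the pool, $F\le\Phi\le2n+4$, switching on the trigger costs at least $2n$, and the system is quiet. In particular, regular visits do not overlap.

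Consider a regular visit to a cell $i$ whose initial value is $f_i\in\{-1,1\}$. Let $\chi$ be its final value of $f$ if the visit ends without an accident, and let $\chi=0$ otherwise. We put $\zeta=\chi-f_i$ if the cell reaches level $2$ before the last trial of the visit, and $\zeta=0$ otherwise. If there is no accident, then $\zeta$ is exactly the contribution of the visit to the change of $\Phi$.

\begin{lemma}\label{lem:blind}
The values of $\zeta$ for the successive regular visits form a dissipative sequence.
\end{lemma}

\begin{proof}
We condition on the time at which the visit begins and on all earlier trials. The visited cell $i$ is then uniform in the pool $\mathcal R$ of that time. Consider the reduced process which records the level of $i$ and the states of the cells outside $\mathcal R$, and which is stopped at the end of the visit.

The activation costs nothing and $z=0$. Hence the energy during the visit is a function of the reduced state, and this function does not depend on $i$. The same is therefore true of $\beta_j$ as a function of the reduced history. The costs of flips outside $\mathcal R$ do not depend on $i$. Neither does the probability of an accident, since (A1) covers all the variables of $\mathcal R$ and (A3) does not occur. In a single trial, the cell $i$ makes the following transitions without an accident:
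\begin{equation}\label{eq:reduced}
\begin{array}{ll}
0\to\text{rest},\quad0\to1,\quad1\to0,&\text{each with probability }(1-\alpha^D)/N,\\[3pt]
1\to2,&\text{with probability }(e^{-\beta_j}-\alpha^D)/N.
\end{array}
\end{equation}
These probabilities are the same on both sides of a ratchet and in a fuse, because a move between $\vx u$ and $\vx u'$ changes neither the level nor the energy. It follows that the probability $p$ of reaching level $2$ before the last trial of the visit does not depend on $i$.

From level $2$, a ratchet descends to each of its two sides with the same probability. The transitions \eqref{eq:reduced}, the energies and the accidents do not depend on the side. So, given that level $2$ is reached, $\chi$ has mean zero for a ratchet. For a fuse we always have $\chi\le0$. Consequently, $\EE[\zeta\mid i]\le-pf_i$ and $\EE[\zeta^+\mid i]\le2p$. Just before the visit, all active cells are stray and the system is quiet, so $\sum_{i\in\mathcal R}f_i\ge\Phi-n/2\ge n/2$. Since $|\mathcal R|\le280n$, we conclude that $\EE\zeta\le-p/560\le-\EE\zeta^+/1120$.
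\end{proof}

Let $S_j$ be the number of stray cells at time $j$. For an interval $(j_0,j_1]$ of trials, let $J$ be the number of accidents, $G$ the number of flips of intact fuses, and $K$ the number of times that a stray cell enters the pool. Let $\Lambda=\sum_{j_0<j\le j_1}S_{j-1}/N$.

\begin{lemma}\label{lem:count}
W.o.p., every interval $(j_0,j_1]$ of critical trials satisfies
\begin{align}
\Phi(X_{j_1})-\Phi(X_{j_0})&\le CJ-K+C\vep n,\label{eq:c1}\\
J&\le(C/W)(G+\Lambda)+C\vep n,\label{eq:c2}\\
\psi_0(G+\Lambda)&\le K+S_{j_1}+\vep n.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
We begin with \eqref{eq:c1}. By Lemmas \ref{lem:diss} and \ref{lem:blind}, the sum of $\zeta$ over the regular visits that begin in the interval is at most $\vep n$. At most $J+1$ of these visits are ended by an accident in the interval or are unfinished at time $j_1$, and each of them contributes at most $4\le\zeta+6$ to the change of $\Phi$.

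Any other departure from the pool is an accident of type (A1), or else an activation made while $D=0$ and the system is not quiet. An activation of the latter kind ends a maximal period with $D=0$. Except for at most one such period, the trial that opened it lies in the interval. If the system was not quiet before that trial, then the trial was an accident of type (A3). Otherwise the system ceased to be quiet at that trial or during the period, which requires an accident of type (A1) or (A2). Different periods give different accidents, so there are at most $2J+1$ other departures. Finally, each stray cell that enters the pool lowers $\Phi$ by at least $1$. This proves \eqref{eq:c1}.

For \eqref{eq:c2}, let $J_2$ count the accidents of type (A3) with $z=1$, and let $J_1=J-J_2$. Accidents of types (A1) and (A2) with $\beta_j>1$ require $U\le e^{-n}$, so w.o.p.\ they do not occur and we can leave them out of the count. Put $\rho=\alpha^{\max\{D,1\}}$. A critical trial with $\beta_j\le1$ flips an intact fuse with probability at least
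\[
\frac{Wm}{2N}\,e^{-2}\alpha^D\ge\frac\rho{60}.
\]
It is of type (A1) with probability at most $20m\rho/N\le7\rho/W$, and of type (A2) with probability
\begin{equation}\label{eq:A2}
\frac{\alpha^2}N\le\frac1W\Big(\rho+\frac{S_{j-1}}N\Big).
\end{equation}
To verify \eqref{eq:A2}, note that the first term on the right suffices if $D\le2$. As $S_{j-1}\ge D-1$, the second term suffices if $D>W$, or if $D\ge3$ and $\alpha^2\le1/W$. In the remaining case $\rho\ge W^{-W/2}\ge W/N$, since $n$ is large. An accident of type (A3) with $z=0$ requires $S_{j-1}>n/6\ge W$, so at any temperature its probability is at most $S_{j-1}/(WN)$.

It follows that the increments of $J_1-(960/W)(G+\Lambda)$ at critical trials are dissipative, and hence $J_1\le(960/W)(G+\Lambda)+\vep n$. A critical trial with $z=1$ switches off the trigger with probability $1/N$, and is of type (A3) with at most this probability. By Lemma \ref{lem:diss}, $J_2$ is at most $\vep n$ plus twice the number of times that the trigger is switched off. Switching it on requires (A2), so $J_2\le2(J_1+1)+\vep n$. This proves \eqref{eq:c2}.

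For \eqref{eq:c3}, let $\Xi_j$ be the sum of $\psi$ over the stray cells, so that $\psi_0S_j\le\Xi_j\le S_j$. Let $\Delta_j$ be the change of $\psi$ in the cell addressed by trial $j$ if this cell is stray, and let $\Delta_j=0$ otherwise. By \eqref{eq:psi}, the sequence $\Xi_{j-1}/N-\Delta_j$ is dissipative, and thus $\psi_0\Lambda\le\sum\Delta_j+\vep n$. A cell that ceases to be stray takes $1$ away from $\Xi$ if it enters the pool, and $0$ if it becomes intact. Each flip of an intact fuse creates a stray cell. Therefore $\Xi_{j_1}\ge\sum\Delta_j-K+\psi_0G$, and \eqref{eq:c3} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plus}(b)]
Suppose that \eqref{eq:few} and the conclusions of Lemma \ref{lem:count} hold, and that $\Phi$ exceeds $2n$ for the first time at $j_1$. Let $j_0-1$ be the last earlier time with $\Phi<n$. The trials in $(j_0,j_1]$ are critical, and $S_{j_1}\le3\vep Wm$. By \eqref{eq:c2} and \eqref{eq:c3}, we have $J\le CK/W+C\vep n$. Then \eqref{eq:c1} yields
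\[
n-4\le(C/W-1)K+C\vep n.
\]
This is impossible if we first fix $\vep<1/(2C)$ and then take $W\ge C$.
\end{proof}

\section{Proof of Theorems \ref{thm:plus}(a) and \ref{thm:minus}}\label{sec:cool}

We now consider either algorithm on either Hamiltonian. Let $\lambda_j$ be the value of $e^{-\beta}$ at trial $j$, and assume that this sequence is nonincreasing. Once $\lambda_j\le e^{-1}$, a trial performs a flip of cost at least $n$ with probability at most $e^{-n}$. From any such stopping time on, we may therefore pass to the \emph{truncated process}, in which these flips are rejected and all other acceptance probabilities are unchanged. The two processes agree w.o.p. In the truncated process, legal cells remain legal and activations occur only when $D=0$.

\begin{lemma}\label{lem:clean}
Start the truncated process from any configuration. W.o.p., the first $nN$ trials contain at most $3n$ activations and $O(N)$ flips, the variable $z$ is proposed in the first half of them, and at some time in the second half all cells are at rest.
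\end{lemma}

\begin{proof}
Call an initially active cell old until it first comes to rest. By the exponential tail noted after Lemma \ref{lem:fuse}, w.o.p.\ no cell is old after $nN/2$ trials. Any other active cell has its token on, so there is at most one of them at a time, and w.o.p.\ it comes to rest within a further $nN/2$ trials. The variable $z$ is missed in the first half with probability $O(e^{-n/2})$.

Between two activations, $D$ must drop from $1$ to $0$, which has probability at most $1/N$ per trial. So w.o.p.\ there are at most $3n$ activations. Similarly, there are $O(n)$ flips of $z$ and of active cells that are not old. Finally, consider the sequence equal to $\psi_0/2-\Delta\psi$ at trials addressed to an old cell, and to zero at other trials. It is dissipative by \eqref{eq:psi}. The total increase of $\psi$ over the old cells is at most $N$, so w.o.p.\ only $O(N)$ trials are addressed to them.
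\end{proof}

Once all cells are at rest, the truncated process is a succession of \emph{visits}. A visit starts with an activation, continues with flips of the activated cell and of $z$, and ends when the cell comes to rest. Between visits only $z$ can flip. During a visit, each prescribed free flip is the next flip with probability at least $1/11$. Hence the number of flips in a visit has a uniformly exponential tail, and so does the number of trials divided by $N$. The same holds for the pauses between visits, where at least $m$ activations are free. By the exponential Markov inequality, there is an integer constant $C_1$ such that w.o.p.
\begin{equation}\label{eq:time}
\begin{array}{c}
\text{any $l$ consecutive visits, with the pauses before them, use}\\
\text{at most $C_1(l+N)$ flips and at most $C_1N(l+N)$ trials.}
\end{array}
\end{equation}

For a given visit, let $\lambda$ be the value of $\lambda_j$ at its activation and $\lambda'$ the value at the next activation. The differences $\lambda-\lambda'$ are nonnegative, and their sum over all visits is at most $1$. A visit \emph{converts} the cell if its final value of $f$ differs from the initial one. For a pool cell, let $\kappa=1$ in the case of SA. In the case of the DA, let $\kappa=2/3$ if the cell is at $\vx a$ or $\vx a'$, and $\kappa=1/2$ otherwise.

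\begin{lemma}\label{lem:cross}
Let $\eta=10^{-4}$. There is $\lambda_0\in(0,e^{-1}]$, independent of $W$, with the following property. Consider a visit to a given pool cell with $\lambda\le\lambda_0$, and let $p$ be the conditional probability that it converts the cell.
\begin{enumerate}[label=(\roman*)]
\item If the visit begins with $z=0$ and $F<\theta$, then $p\ge(\kappa/2-\eta)\lambda-\eta^{-1}\EE[\lambda-\lambda']$. If, in addition, the cell is positive or $F\le\theta-3$, then $p\le(\kappa/2+\eta)\lambda$.
\item If the visit begins with $z=1$ or $F\ge\theta$, then $p\ge11^{-6}$ for a negative cell and $p=O(\lambda)$ for a positive cell.
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. At any moment of a visit, the only uphill flips that can be accepted are a climb and a flip of $z$, and the expected number of remaining trials is $O(N)$. So the probability of a further uphill flip is $O(\lambda)$. A climb from the positive side is always uphill, which gives $p=O(\lambda)$ for positive cells. In case (ii), a negative cell can be converted by at most six free flips, the first of which switches on $z$ if necessary. This proves (ii).

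For (i), let $T$ be the first time at which the cell climbs, the cell comes to rest, or $z$ flips. Before $T$, the number of free flips at level $1$ is $d=2$ at $\vx u,\vx u'$ and $d=1$ at $\vx v,\vx v',\vx e$, and $Q\le2\lambda+N\lambda^n\le3\lambda$. By \eqref{eq:ratio}, a trial $j$ made at level $1$ is a climb with probability $(1+O(\lambda))\kappa\lambda_j/N$. This is also true for SA.

Let $M$ be the number of trials made so far at level $1$, divided by $N$. Let $\varphi$ equal $0$ at rest, $1$ when the active cell is at level $0$, and $2$ at levels $1$ and $2$. Then $\varphi+M$ is a martingale up to time $T$, starting from $1$. Optional stopping shows that every stopping time $T'\le T$ satisfies
\[
1-2\,\PP(\text{the cell is not at rest at time }T')\le\EE M_{T'}\le1.
\]
Let $p'$ be the probability that the flip at time $T$ is a climb. Taking $T'=T$ gives $p'\le\kappa\lambda+O(\lambda^2)$. For a lower bound, we also stop just before the first trial with $\lambda_j<(1-\eta)\lambda$. By Markov's inequality, this happens before $T$ with probability at most $\EE[\lambda-\lambda']/(\eta\lambda)$. The flip at time $T$ is uphill with probability $O(\lambda)$, and therefore
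\[
p'\ge(1-\eta)\kappa\lambda-O(\lambda^2)-2\eta^{-1}\EE[\lambda-\lambda'].
\]

At level $2$ the cell has two flips that keep it legal, both free, so each is taken with probability $1/2$. One of them leads back. The other leads to the opposite side of the ratchet, or makes the fuse intact. After the latter, the conversion can only be undone by means of an uphill flip. This is clear if the cell was negative, and if it was positive, then $F<\theta$ throughout the visit, so that switching on $z$ is uphill. Hence $p\ge(1/2-O(\lambda))p'$.

Under the additional hypothesis, $F<\theta$ throughout the visit. So a cell that has gone back can only be converted by means of a further uphill flip. Moreover, the probability that $z$ flips at time $T$ and the cell is later converted is $O(\lambda^2)$: a positive cell needs a second uphill flip, and if $F\le\theta-3$, then the flip of $z$ costs at least $3$. Hence $p\le(1/2+O(\lambda))p'+O(\lambda^2)$. Both bounds in (i) follow if $\lambda_0$ is small.
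\end{proof}

In the remaining proofs, expectations for a visit are conditional on the time of its activation and on all earlier trials. All pool cells then have the same probability $\varpi$ of being activated, and an intact fuse has probability at most $\lambda^2\varpi$. Let $m_\pm=(m\pm(F+B))/2$ be the numbers of positive and negative ratchets just before the visit. Let $\kappa_\pm$ be their values of $\kappa$, and let $\kappa_0$ be the value for a blown fuse. Then
\begin{equation}\label{eq:mu}
\mu:=\kappa_-m_--\kappa_+m_+=
\begin{cases}
-(F+B)&\text{for SA on }H^\pm,\\
\big(\pm m-7(F+B)\big)/12&\text{for the DA on }H^\pm.
\end{cases}
\end{equation}

\begin{prop}\label{prop:slow}
Let $W$ be large, and consider the DA on $H^-$ or SA on $H^+$ with a uniform initial configuration. Suppose that the inverse temperatures are nondecreasing; they may depend on the entire past. Then w.o.p.\ $F\le\theta-2n$.
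\end{prop}

\begin{proof}
Let $j_*$ be the number of trials with $\lambda_j>\lambda_0$, which is a possibly infinite stopping time. Put $\vep=\lambda_0^2\psi_0/48$, and let $\Psi$ be the sum of $\psi$ over all fuses. Consider a trial $j\le j_*$ before which $\Psi\le2\vep Wm$. At least $Wm/2$ fuses are then intact, and $B\le2\vep Wm$. By Lemmas \ref{lem:trial} and \ref{lem:cost}, the expected gain of $\Psi$ from intact fuses is at least
\[
\frac{Wm}{2N}\cdot\frac12\lambda_j^{nD}\lambda_0^2\,\psi_0=\frac{12\vep Wm}{N}\lambda_j^{nD},
\]
while the expected loss from blown fuses is at most $3B\lambda_j^{nD}/N$, which is at most half as much. Together with \eqref{eq:psi}, this shows that the increments of $-\Psi$ at these trials are dissipative. Initially $\Psi\ge Wm/9$ w.o.p., so w.o.p.\ $\Psi\ge\vep Wm$ up to time $j_*$. At least $\Psi$ fuses are not intact, and $\vep$ does not depend on $W$. Thus, for large $W$, Lemma \ref{lem:fuse} gives $B\ge5m$ up to time $j_*+L$.

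At time $j_*+L$ we pass to the truncated process and apply Lemma \ref{lem:clean}. For the next $nN$ trials we have $B\ge5m-3n\ge4m$. So $F\le3m-B\le-m$ holds from time zero until the end of these trials. When $z$ is proposed it becomes or remains $0$, and it cannot be switched on again as long as $F\le\theta-n$. We thus arrive at a configuration with $z=0$, $F\le-m$ and all cells at rest.

Consider a later visit that begins with $z=0$ and $\theta-4n\le F\le\theta-2n$, and let $\zeta=\Delta F-2\eta^{-1}(\lambda-\lambda')$, where $\Delta F$ is the change of $F$ in the visit. Visits to intact fuses cannot increase $F$, so Lemma \ref{lem:cross}(i) gives
\[
\EE\zeta\le\varpi\lambda\big(\mu+\kappa_0B/2+\eta(2m+B)\big),\qquad\EE\zeta^+\le\varpi\lambda(2m+B).
\]
By \eqref{eq:mu}, the quantity $\mu+\kappa_0B/2$ equals $-(m+7F)/12-B/3$ for the DA on $H^-$, where $F\ge-9n$, and $-F-B/2$ for SA on $H^+$, where $F\ge n$. In both cases it is at most $-7n/12-B/3$. Hence $\EE\zeta\le-\varpi\lambda n/2$. Since $B\le m-F\le2m$, the sequence is dissipative. W.o.p., $F$ therefore gains at most $n+2/\eta$ over any run of consecutive visits of this kind. It varies by at most $2$ within a visit, so it never reaches $\theta-2n$.
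\end{proof}

This was the last requirement on $W$, which we now regard as fixed.

\begin{prop}\label{prop:fast}
Consider the DA on $H^+$ and put $\nu=1$, or SA on $H^-$ and put $\nu=N$. There are constants $\beta_*,C_*,c_*>0$ with the following property. Suppose that a cooling schedule and integers $k_0<k_1\le e^{c_*N}$ satisfy
\[
\beta_{k_0}\ge\beta_*,\qquad\sum_{k_0<k\le k_1}e^{-\beta_k}\ge C_*\nu N,\qquad\beta_{k_1}\ge\log N.
\]
Let $k_2=k_1+\lceil C_*\nu N\log N\rceil$. Then, from every initial configuration, $X_{k_2}$ is a ground state with probability at least $1-N^{-1/2}$.
\end{prop}

\begin{proof}
We pass to the truncated process after step $k_0$, and number the visits from the time given by Lemma \ref{lem:clean} at which all cells are at rest. By that lemma and \eqref{eq:time}, with $C_1$ enlarged if necessary, w.o.p.\ the $l$-th visit ends by step $k_0+C_1\nu(l+2N)$. As the schedule is monotone, the visits completed by step $k_1$ satisfy
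\begin{equation}\label{eq:budget}
\sum\lambda\ge\frac1{C_1\nu}\sum_{k_0<k\le k_1}e^{-\beta_k}-(2N+1)\ge\Big(\frac{C_*}{C_1}-3\Big)N.
\end{equation}

Let $\Gamma=F-2B=m_+-m_--3B$, evaluated between visits, and note that $|\Gamma|\le N$. We claim that, if $\beta_*$ is large, every visit that begins with $\Gamma\le8n$ satisfies
\begin{equation}\label{eq:drift}
\EE[\Delta\Gamma]\ge\lambda/140-3\eta^{-1}\EE[\lambda-\lambda'],\qquad\EE[(\Delta\Gamma)^-]=O(\lambda).
\end{equation}
We may assume that $\lambda\le\lambda_0$ and $3Wm\lambda\le n$, so that $1/(2m+B)\le\varpi\le1/m$. Visits to intact fuses contribute at most $3Wm\lambda^2\varpi\le n\lambda\varpi$ to $\EE[(\Delta\Gamma)^-]$. With Lemma \ref{lem:cross}, this gives the second estimate.

For the first estimate, suppose first that $z=0$ and $F<\theta$. By Lemma \ref{lem:cross}(i),
\[
\EE[\Delta\Gamma]\ge\varpi\lambda\big(\mu+3\kappa_0B/2-\eta(2m+3B)-n\big)-3\eta^{-1}\EE[\lambda-\lambda'].
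\]
By \eqref{eq:mu}, the quantity $\mu+3\kappa_0B/2$ equals $(m-7F)/12+B/6$ for the DA on $H^+$, where $F<5n$, and $-F+B/2$ for SA on $H^-$, where $F<-5n$. In both cases it is at least $35n/12+B/6$. The expression in parentheses is therefore at least $n+B/7\ge(2m+B)/140$, as required. Suppose next that $z=1$ or $F\ge\theta$. Since $\Gamma\le8n$ implies $m_-+B\ge20n$, the activated cell is a negative pool cell with probability at least $\max\{20n,B\}/(2m+B)\ge1/8$. By Lemma \ref{lem:cross}(ii), $\EE[\Delta\Gamma]\ge11^{-6}/4-O(\lambda)$, which is at least $\lambda/140$ if $\beta_*$ is large. This proves \eqref{eq:drift}.

It follows that $\lambda/280-\Delta\Gamma-3\eta^{-1}(\lambda-\lambda')$ is dissipative on the visits that begin with $\Gamma\le8n$. W.o.p., over any run of consecutive visits of this kind, $\Gamma$ increases by at least $\sum\lambda/280-n/2$. If $C_*$ is large, then \eqref{eq:budget} and $|\Gamma|\le N$ show that $\Gamma$ exceeds $8n$ by step $k_1$. Afterwards it stays above $7n$. From then on $F\ge7n-2\ge\theta+n$ at all times, so switching on the trigger is free and switching it off is rejected. W.o.p., after $n$ further visits we have $z=1$ permanently.

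It remains to consider the steps after $k_1$ at which this is the case. Every uphill flip now costs at least $2$, and $\lambda_j\le1/N$. During a visit there is at most one available uphill flip and at least one free flip, and between visits there are at most $Wm$ and at least $m$ of them, respectively. So each flip is uphill with conditional probability at most $W/N^2$. The expected number of flips between steps $k_1$ and $k_2$ is $O(N\log N)$; for SA this follows as in the proof of Lemma \ref{lem:clean}. Hence, with probability $1-O(N^{-1}\log N)$, none of the flips in question is uphill.

A visit that begins with $z=1$ and has no uphill flip creates no new negative pool cell. By Lemma \ref{lem:cross}(ii), each visit converts any given negative pool cell with probability at least $11^{-6}/N$. By \eqref{eq:time}, w.o.p.\ at least $C_*N\log N/(2C_1)$ complete visits with $z=1$ take place between steps $k_1$ and $k_2$. If $C_*$ is large, a union bound over the cells shows that, except with probability $O(N^{-1}\log N)$, no negative pool cell is left after these visits. By Proposition \ref{prop:land} the process is then in a ground state, and it remains in the set of ground states until step $k_2$, since it makes no uphill flip.
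\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:plus}(a) and \ref{thm:minus} and of Corollary \ref{cor:log}]
Theorem \ref{thm:minus}(b) follows from Propositions \ref{prop:slow} and \ref{prop:land}. Let $\beta_k=k/(C\nu N)$ with $C\ge2C_*e^{\beta_*}$. For large $N$, the hypotheses of Proposition \ref{prop:fast} hold with $k_0=\lceil\beta_*C\nu N\rceil$ and $k_1=\lceil C\nu N\log N\rceil$, and $k_2\le2C\nu N\log N$. This gives part (a) of both theorems. For $\beta_k=\gamma^{-1}\log k$, the hypotheses hold with $k_0=\lceil e^{\gamma\beta_*}\rceil$ and $k_1=N^{A-1}$, for any integer $A$ with $A-1>\max\{\gamma,2\gamma/(\gamma-1)\}$. Together with part (b) of both theorems, this gives the corollary.
\end{proof}

\section{Concluding remarks}

A step of the DA can be generated by testing the variables in a uniformly random order until one is accepted. Between two flips, SA does the same, except that it draws the variables with replacement. Our results show that this difference alone can decide whether a problem takes polynomial or exponential time. The effect lies in the prefactors $d/(d+1)$ of \eqref{eq:ratio}, which do not enter the low-temperature exponents studied in \cite{Hajek,FKNS,FS}. It is not due to the removal of rejections. Indeed, Proposition \ref{prop:slow} also applies to SA on $H^+$ with a cooling schedule indexed by the number of flips, that is, to the rejection-free Metropolis chain of \cite{Rosenthal}.

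The instances were built for the purpose. They are dense, their coefficients have very different sizes, and the constants in the proofs are far too large for practical use. The results therefore do not decide whether the DA has a scaling advantage on the spin glasses benchmarked in \cite{Aramon}. Also, our lower bound for SA concerns uniformly random proposals, as in \cite{FKNS}. It does not cover sequential sweeps, cluster moves, or methods that clone replicas.

Finally, Theorem \ref{thm:minus}(b) is proved only for monotone schedules, whereas Theorem \ref{thm:plus}(b) allows reheating. It remains open whether there are quadratic Hamiltonians that SA solves in polynomial time and that are exponentially hard for the DA under every energy-adaptive schedule.

\begin{thebibliography}{99}

\bibitem{Aramon} M. Aramon, G. Rosenberg, E. Valiante, T. Miyazawa, H. Tamura, and H. G. Katzgraber. Physics-inspired optimization for quadratic unconstrained problems using a digital annealer. \emph{Front. Phys.}, 7:48, 2019.

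\bibitem{Catoni} O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. \emph{Ann. Probab.}, 20:1109--1146, 1992.

\bibitem{Cerny} V. \v{C}ern\'y. Thermodynamical approach to the traveling salesman problem: an efficient simulation algorithm. \emph{J. Optim. Theory Appl.}, 45:41--51, 1985.

\bibitem{Chancellor} N. Chancellor. Domain wall encoding of discrete variables for quantum annealing and QAOA. \emph{Quantum Sci. Technol.}, 4:045004, 2019.

\bibitem{CMRW} Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. In \emph{APPROX/RANDOM 2025}, LIPIcs 353, Article 47, 2025.

\bibitem{FKNS} B. H. Fukushima-Kimura, N. Kawamoto, E. Noda, and A. Sakai. Mathematical aspects of the Digital Annealer's simulated annealing algorithm. arXiv:2303.08392, 2023.

\bibitem{FS} B. H. Fukushima-Kimura and A. Sakai. Ground-state search MCMC methods incorporating parallel trials. arXiv:2612.44543, 2026.

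\bibitem{Hajek} B. Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.}, 13:311--329, 1988.

\bibitem{HN} K. Hukushima and K. Nemoto. Exchange Monte Carlo method and application to spin glass simulations. \emph{J. Phys. Soc. Japan}, 65:1604--1608, 1996.

\bibitem{KGV} S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. \emph{Science}, 220:671--680, 1983.

\bibitem{Lucas} A. Lucas. Ising formulations of many NP problems. \emph{Front. Phys.}, 2:5, 2014.

\bibitem{MP} E. Marinari and G. Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.}, 19:451--458, 1992.

\bibitem{McDiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Rosenthal} J. S. Rosenthal, A. Dote, K. Dabiri, H. Tamura, S. Chen, and A. Sheikholeslami. Jump Markov chains and rejection-free Metropolis algorithms. \emph{Comput. Statist.}, 36:2789--2811, 2021.

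\bibitem{SH} G. H. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. \emph{J. ACM}, 35:387--403, 1988.

\bibitem{Wegener} I. Wegener. Simulated annealing beats Metropolis in combinatorial optimization. In \emph{ICALP 2005}, Lecture Notes in Comput. Sci. 3580, pages 589--601. Springer, 2005.

\end{thebibliography}

\end{document}
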